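# A SHORT PROOF OF A CORRECTED CONVERGENCE CRITERION FOR THE PLANT PROPAGATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Plant Propagation Algorithm (PPA) is a population-based random search with steps of bounded length. Brahimi, Salhi and Ourbih-Tari stated that such a search converges to a global minimum of a continuous function if and only if every non-optimal point has a better point within its reach. This paper proves the criterion with a single telescoping sum. No compactness is needed if convergence means that every cluster point of the worst plant is optimal. Convergence of the population to the optimal set follows when the sublevel sets are compact, and can fail otherwise. Necessity assumes that old plants win ties, and the condition on the runner length must include non-strict local minima. Examples show that these qualifications cannot be omitted.

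**Mathematics Subject Classification.** 90C26, 90C59, 60J05.

**Keywords.** Plant propagation, elitist random search, global optimization, almost sure convergence.

## 1. Introduction

Many random search heuristics sample points near the current ones and keep the best. If near-optimal points can be sampled from everywhere with probability bounded away from zero, convergence is classical (Solis and Wets [10]; Rudolph [8]). With bounded steps the search can be trapped, and one wants to know exactly when this happens.

The Plant Propagation Algorithm (Salhi and Fraga [9]) is such a heuristic. Its theory has been studied in (Brahimi *et al.* [1]; Sulaiman *et al.* [11]). The problem considered in [1] is

$$\min_{x\in\Omega} f(x), \tag{1.1}$$

where $\Omega\subseteq\mathbb R^n$ is contained in the closure of its interior, and $f:\Omega\to\mathbb R$ is continuous and attains its minimum $f^*$. These assumptions are in force throughout, together with the measurability of $\Omega$, which is implicit in [1]. Theorem 4.5 of [1] says that convergence is equivalent to the possibility of improvement at every non-optimal point. Theorem 4.6 of [1] turns this into a condition on the maximal runner length of PPA.

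The proof in [1] uses a lemma on perturbations of open sets and a separate treatment of local minima. It shows that improvement has positive probability, and infers convergence from this. The inference is not justified, and the meaning of convergence is left open. **If convergence means that the values tend to $f^*$, or that the iterates approach the optimal set, both theorems are false as printed** (Example 5.2). We prove the following.

- The general theorem holds on all the domains allowed in [1] if convergence means that every cluster point is optimal, as in (Zangwill [13]). For a population, this refers to its worst member.
- It holds in the two stronger senses, for the whole population, if the sublevel sets of $f$ are compact.
- The PPA theorem holds in the same way, once non-strict local minima are counted along with the strict ones.

The "only if" parts assume that old points win ties. No tie rule is specified in [1].

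Related convergence theorems have been obtained by studying the dynamics induced on a space of probability measures (Radwański [6]; Ombach and Tarłowski [5]; Tarłowski [12]). An analogous criterion for discrete search spaces is given in (He *et al.* [3]). The cluster points of an elitist method with adaptive steps are studied through its expected progress in (Glasmachers [2]).

Our approach is to sum expected decreases. This device is classical (Kushner [4]; see Rudolph [7] for martingale arguments in evolutionary computation). What is specific here is its use with the total value of the population and the improvement available to the worst plant. The proof needs no auxiliary lemma, case distinction on local minima, covering argument, martingale theorem or weak convergence of measures. It also handles the fitness-dependent runner lengths of PPA, which the proof in [1] replaces by a common radius.

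Section 2 describes PPA, and Section 3 a class of algorithms containing it. Section 4 proves the two theorems, numbered as in [1]. Section 5 gives examples, and Section 6 concludes.

## 2. The Plant Propagation Algorithm

We use the variant described in [1, Section 3]. Its parameters include the population size $NP\ge1$, the maximal runner length $R_{\max}>0$ and a number $\alpha\in(0,1)$. In a population $(X^1,\dots,X^{NP})$, plant $i$ has fitness

$$N_i=(1-\alpha)\,\frac{\max_j f(X^j)-f(X^i)}{\max_j f(X^j)-\min_j f(X^j)}. \tag{2.1}$$

A worst plant thus has $N_i=0$. When all values coincide, (2.1) is undefined. Every plant is then a worst plant, and we put $N_i=0$. A runner of plant $i$ ends at

$$Y=X^i+r(1-N_i)R_{\max}S, \tag{2.2}$$

where $r$ is uniform on $(0,1)$ and $S$ is uniform on the unit sphere, independently of each other and of the past.

**Algorithm 1.** One generation of PPA

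```
Each plant sends finitely many runners, at least one, by (2.2);
Discard the runners that end outside Ω;
Keep the NP best among old and new plants, old plants winning ties.
```

The exact numbers of runners will play no role.

## 3. A generalization of PPA

For each $x\in\Omega$, let $l_x$ be a probability density on $\mathbb R^n$, and put

$$L_x=\{s\in\Omega: l_x(s)>0\}.$$

Write the population at time $t$ as $P_t=(X_t^1,\dots,X_t^{NP})$, sorted by increasing value of $f$. Let $X_t=X_t^{NP}$ be its **worst** member.

**Algorithm 2.** One generation of an elitist search

```
Draw a point Y_t whose conditional density given P_t is l_{X_t};
Optionally draw finitely many further points, each of which lies
    outside Ω or in L_p for some member p of P_t;
Discard the points outside Ω;
Keep the NP best among old and new points, old points winning ties.
```

For $NP=1$, $X_t$ is the current solution. The setting of [1, Theorem 4.5] is this case, with $l_x$ uniform on the open ball $B(x,R_{\max})$.

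PPA also has this form. Take for $Y_t$ the first runner of the worst plant. Its length is uniform on $(0,R_{\max})$. If $\omega_n$ is the volume of the unit ball, polar coordinates give

$$l_x(s)=\frac{1}{n\omega_nR_{\max}\|s-x\|^{n-1}}\ \ge\ \frac1{n\omega_nR_{\max}^n},\qquad 0<\|s-x\|<R_{\max}. \tag{3.1}$$

We set $l_x(x)$ equal to this lower bound, and $l_x=0$ outside the ball. Then $L_x=B(x,R_{\max})\cap\Omega$. All other runners are shorter than $R_{\max}$, so they qualify as further points.

## 4. Convergence analysis

We first fix the terminology, then prove the general theorem and specialize it to PPA. We write $A^\circ$ and $\overline A$ for interior and closure in $\mathbb R^n$, $\lambda$ for Lebesgue measure, $d$ for Euclidean distance, and $a^+=\max(a,0)$.

**Definition 4.1.** The improvement set of $x\in\Omega$ is the open set $C_x=\{s\in\Omega^\circ:f(s)<f(x)\}$.

**Definition 4.2** ([1])**.** The map $x\mapsto L_x^\circ$ is *continuous in the sense of Lebesgue* if $\lambda(L_z^\circ\,\Delta\,L_x^\circ)\to0$ whenever $z\to x$ in $\Omega$.

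**Definition 4.3.** $M_{\rm glo}$ is the set of global minimizers of $f$. $M_{\rm loc}$ is the set of all other local minimizers, strict or not.

**Definition 4.4.** A run *converges in the cluster sense* if every cluster point of $(X_t)$ in $\Omega$ belongs to $M_{\rm glo}$. It *converges strongly* if $f(X_t^i)\to f^*$ and $d(X_t^i,M_{\rm glo})\to0$ for every $i$.

Conditions (1) and (2) below are the elitism and continuity assumptions of [1]. Condition (3) weakens the assumption made there that $l_x$ is uniform on a ball.

**Theorem 4.5.** *Let $\Omega\subseteq\overline{\Omega^\circ}$, and let $f:\Omega\to\mathbb R$ be continuous and attain its minimum. Suppose that*

1. *the populations are generated by Algorithm 2;*
2. *$x\mapsto L_x^\circ$ is continuous in the sense of Lebesgue;*
3. *there is $c>0$ such that, for all $x\in\Omega$, $l_x\ge c$ on $L_x$ and $L_x\subseteq\overline{L_x^\circ}$.*

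*Then the algorithm converges in the cluster sense with probability 1, from every initial population, if and only if*

$$L_x^\circ\cap C_x\ne\emptyset\qquad\text{for all }x\in\Omega\setminus M_{\rm glo}. \tag{4.1}$$

*If the sets $\{x\in\Omega:f(x)\le a\}$ are compact, the same equivalence holds for strong convergence.*

*Proof. Sufficiency.* Assume (4.1), and put

$$g(x)=\int_{L_x^\circ}\big(f(x)-f(s)\big)^+ds,\qquad V_t=\sum_{i=1}^{NP}\big(f(X_t^i)-f^*\big)\ge0 .$$

The integrand is positive on the open set $L_x^\circ\cap C_x$, so $g>0$ outside $M_{\rm glo}$. By (3), $\lambda(L_z^\circ)\le1/c$ for all $z$. Changing first the integrand and then the domain gives

$$|g(z)-g(x)|\le \frac{|f(z)-f(x)|}{c}+\big(f(x)-f^*\big)\,\lambda(L_z^\circ\,\Delta\,L_x^\circ),$$

so $g$ is continuous by (2).

Selection minimizes the sum of the $NP$ values kept. It could keep $P_t$, or replace $X_t$ by $Y_t$ if $Y_t\in\Omega$. Hence, with $f=+\infty$ outside $\Omega$,

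$$V_t-V_{t+1}\ge\big(f(X_t)-f(Y_t)\big)^+ .$$

Given $P_t$, the right side has expectation at least $c\,g(X_t)$, by (3). Taking expectations and summing over $t$,

$$c\;\mathbb E\sum_{t\ge0}g(X_t)\le V_0<\infty. \tag{4.2}$$

So $g(X_t)\to0$ with probability 1. On this event, every cluster point $x\in\Omega$ of $(X_t)$ has $g(x)=0$, and therefore lies in $M_{\rm glo}$.

*Necessity.* Suppose that $L_x^\circ\cap C_x=\emptyset$ for some $x\in\Omega\setminus M_{\rm glo}$. Then $f\ge f(x)$ on $L_x^\circ$, and hence on $L_x$ by (3) and continuity. Start from $(x,\dots,x)$. Almost surely no new point is strictly better than $x$, so the population never changes. It converges in neither sense.

*Compact sublevel sets.* The worst value $f(X_t)$ is nonincreasing, so all members stay in the compact set $\{f\le f(X_0)\}$. Thus $(X_t)$ has a cluster point in $\Omega$. If that point is optimal, monotonicity gives $f(X_t)\to f^*$, whence $f(X_t^i)\to f^*$ for all $i$. Every cluster point of $(X_t^i)$ is then optimal, and compactness gives $d(X_t^i,M_{\rm glo})\to0$. ∎

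Note that sufficiency holds for any tie rule, and extends to random initial populations by conditioning on $P_0$. Note also that a single optimal cluster point of $(X_t)$ forces $f(X_t)\to f^*$. So, without compactness, (4.1) implies that almost surely either all values tend to $f^*$, or $X_t$ eventually stays outside each compact subset of $\Omega$.

For PPA, condition (4.1) becomes a condition on the runner length.

**Theorem 4.6.** *Let $\Omega\subseteq\overline{\Omega^\circ}$, and let $f:\Omega\to\mathbb R$ be continuous and attain its minimum. Then PPA, as specified in Section 2, converges in the cluster sense with probability 1, from every initial population, if and only if*

$$R_{\max}>d(x,C_x)\qquad\text{for all }x\in M_{\rm loc}. \tag{4.3}$$

*If the sublevel sets of $f$ are compact, the same equivalence holds for strong convergence.*

*Proof.* Write $R=R_{\max}$. By Section 3, condition (1) holds and $L_x^\circ=B(x,R)\cap\Omega^\circ$. Condition (2) holds because $\lambda\big(B(z,R)\,\Delta\,B(x,R)\big)\to0$ as $z\to x$. Condition (3) follows from (3.1), the openness of the ball and $\Omega\subseteq\overline{\Omega^\circ}$.

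Now (4.1) says that $d(x,C_x)<R$ for all $x\in\Omega\setminus M_{\rm glo}$. If $x$ is not a local minimizer, it is a limit of better points of $\Omega$, each of which is a limit of points of $C_x$. So $d(x,C_x)=0$ at such points, and (4.1) reduces to (4.3). ∎

The uniform density on $B(x,R_{\max})$ has the same set $L_x$ and also satisfies the lower bound in (3.1). Both theorems therefore cover the uniform model of [1]. When the points of $M_{\rm loc}$ are all strict minimizers and $\max_{x\in M_{\rm loc}}d(x,C_x)$ exists, (4.3) is exactly the inequality of [1, Theorem 4.6]. When $M_{\rm loc}=\emptyset$, any $R_{\max}>0$ will do, as stated there.

## 5. Illustration

The first example applies the criterion. The others explain the qualifications in Section 4. In those, $n=NP=1$ and one point is drawn per generation. A PPA runner is then uniform on $B(X_t,R_{\max})$, exactly as in [1, Theorem 4.5].

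**Example 5.1.** Let $f(x)=|x|(3/2-\cos x)$, the function of [1, Example 5.2], on $\Omega=\mathbb R$. Its sublevel sets are compact. We claim that PPA converges to $0$ almost surely from every initial population if and only if $R_{\max}\ge2\pi$.

The open set $C_x$ contains $x-2\pi$ if $x>\pi$, and contains $0$ if $0<x\le\pi$. By symmetry, $d(x,C_x)<2\pi$ for all $x\neq0$.

Conversely, let $R_{\max}<\rho<2\pi$, and let $x_k$ minimize $f$ on $I_k=[2\pi k-\rho,\,2\pi k+\rho]$. As $k\to\infty$, $f(2\pi k+u)/(2\pi k)$ tends to $3/2-\cos u$ uniformly on $[-\rho,\rho]$. The only minimizer of the limit on this interval is $0$, so $x_k-2\pi k\to0$. For large $k$ we have $B(x_k,R_{\max})\subseteq I_k$, and (4.3) fails at $x_k$. In particular, the bound $4.4$ given in [1] does not suffice on the whole line.

**Example 5.2** (strong convergence can fail without compactness)**.** Let $\Omega=[0,\infty)$ and $R_{\max}=1$. Put $f(x)=x$ for $x\le2$, and $f(x)=1+2/x$ for $x\ge2$. The only local minimizer is the global one, $0$. The hypotheses and convergence conditions of both theorems of [1] hold.

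Start at $X_0=3$. A runner from $[3,\infty)$ ends in $(2,\infty)$, where $f$ is strictly decreasing, so only moves to the right are accepted. Thus $X_t\ge3$ and $f(X_t)>1$ for all $t$, while $f^*=0$.

**Example 5.3** (non-strict minima must be counted)**.** Let $\Omega=[0,4]$ and $R_{\max}=1$. Let $f$ interpolate linearly between the points $(0,0)$, $(2,2)$, $(3,1)$ and $(4,1)$. The only strict local minimizer is the global one, so [1, Theorem 4.6] predicts convergence. But a runner from $[3,4]$ that leaves this interval is infeasible or strictly worse. A run started there stays there, whatever the tie rule.

**Example 5.4** (necessity depends on the tie rule)**.** Let $\Omega=[0,3]$, $R_{\max}=1$ and $f(x)=\min(x,1)$. Condition (4.1) fails at $x=3$. Suppose that new points win ties.

A step lies in $(-1,-1/2)$ with probability $1/4$. From anywhere in $[1,3]$, the run therefore enters $[0,1)$ within four steps with probability at least $4^{-4}$. So it enters at an almost surely finite time $\tau$. It then stays in $[0,X_\tau]$, where $g$ vanishes only at $0$. Estimate (4.2) uses neither (4.1) nor the tie rule, so $X_t\to0$ almost surely from every starting point.

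**Example 5.5** (arbitrary densities are not allowed)**.** Let $\Omega=[0,3]$ and $f(x)=\min(x,4-x)$. At $x=3-h$ with $0<h<1$, sample uniformly from $\Omega$ with probability $h$, and uniformly from $(3-h/2,3)$ otherwise. At all other points, sample uniformly from $\Omega$. Then $L_x=\Omega$ for all $x$, so (1), (2) and (4.1) hold. Only the lower bound in (3) fails.

From $X_0=5/2$, the second option is chosen at every step with probability at least $\prod_{k\ge1}(1-2^{-k})>0$. In that case $X_t\to3$, which is not a global minimizer.

**Example 5.6** (convergence is to a set)**.** Let $\Omega=[-1,1]$, $f(x)=1-x^2$, $R_{\max}=3$ and $X_0=0$. The feasible runners are independent and uniform on $\Omega$. Infinitely many are accepted, and acceptance depends only on their absolute values. Their signs are independent and fair, so almost surely both $-1$ and $1$ are cluster points. Convergence to a single minimizer cannot be claimed in general.

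## 6. Conclusion

The sufficiency of the criterion of [1] comes down to inequality (4.2). The total value of the population can fall only by a finite amount, so the improvement available to the worst plant tends to zero. This proves convergence in the cluster sense without compactness, and strong convergence when the sublevel sets are compact. Necessity follows, when old points win ties, by starting at a point that cannot be improved.

The unrestricted strong form of the criterion is false, and so is the version that counts only strict local minima. We have not characterized strong convergence when the sublevel sets are not compact.

## References

[1] N. Brahimi, A. Salhi and M. Ourbih-Tari, Convergence analysis of the plant propagation algorithm for continuous global optimization. *RAIRO-Oper. Res.* **52** (2018) 429–438.

[2] T. Glasmachers, Global convergence of the (1+1) evolution strategy. arXiv:1706.02887 (2017).

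[3] J. He, F. He and X. Yao, A unified Markov chain approach to analysing randomised search heuristics. arXiv:1312.2368 (2013).

[4] H.J. Kushner, *Introduction to Stochastic Control*. Holt, Rinehart and Winston (1971).

[5] J. Ombach and D. Tarłowski, Nonautonomous stochastic search in global optimization. *J. Nonlinear Sci.* **22** (2012) 169–185.

[6] M. Radwański, Convergence of nonautonomous evolutionary algorithm. *Univ. Iagel. Acta Math.* **45** (2007) 197–206.

[7] G. Rudolph, Convergence of non-elitist strategies. In *Proc. First IEEE Conf. on Evolutionary Computation* (1994).

[8] G. Rudolph, Convergence of evolutionary algorithms in general search spaces. In *Proc. IEEE Int. Conf. on Evolutionary Computation* (1996).

[9] A. Salhi and E. Fraga, Nature-inspired optimisation approaches and the new plant propagation algorithm. In *Proc. ICeMATH '11*, Yogyakarta (2011) K2-1–K2-8.

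[10] F.J. Solis and R.J.-B. Wets, Minimization by random search techniques. *Math. Oper. Res.* **6** (1981) 19–30.

[11] M. Sulaiman, A. Salhi, A. Khan, S. Muhammad and W. Khan, On the theoretical analysis of the plant propagation algorithms. *Math. Probl. Eng.* **2018** (2018) Article 6357935.

[12] D. Tarłowski, Sufficient conditions for the convergence of non-autonomous stochastic search for a global minimum. *Univ. Iagel. Acta Math.* **49** (2011) 73–83.

[13] W.I. Zangwill, *Nonlinear Programming: A Unified Approach*. Prentice-Hall (1969).
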